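\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the turnpike property for interacting agent systems in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gugat, Herty, Liu and Segala proved the turnpike property with interior decay for the explicit Euler discretization of a multi-agent control problem with a quadratic cost, a bounded interaction kernel and an unconstrained control for each agent. We give a short proof by comparison with a single path, on which every agent moves to the target in a straight line and stays there. Under the same assumptions, the argument shows that the interior decay is exponential in the time horizon. The constants are independent of the number of agents and uniform as the step size tends to zero.
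\end{abstract}

\section{Introduction}

Systems of interacting agents describe collective phenomena such as swarming and the formation of consensus. Their optimal control is expensive when the agents are numerous and the time horizon is long. The turnpike property helps in this situation: after an initial phase, the optimal state and control are close to the solution of a static problem.

We are concerned with $N$ agents $\psi_k(t)\in\mathbb{R}^d$ governed by
\begin{equation}\label{ode}
\frac{d}{dt}\psi_k=\frac1N\sum_{l=1}^N P(\psi_k,\psi_l)(\psi_l-\psi_k)+u_k,\qquad k=1,\dots,N,
\end{equation}
where $P$ is bounded and the unconstrained controls $u_k$ minimize a quadratic tracking cost. The turnpike property with interior decay \cite{G} was obtained for agent systems in continuous time in \cite{GHS}. Gugat, Herty, Liu and Segala \cite[Theorem 2.2]{GHLS} proved it for the explicit Euler discretization of \eqref{ode}. Their estimate is of order $1/T$ in the horizon $T$, and it is uniform in $N$ and for small step sizes. The proof combines a dynamic programming lemma, strict dissipativity, a cheap control estimate for a stabilizing feedback, and the selection of a good intermediate time. Cassini and Segala \cite{CS} extended this approach to stochastic dynamics. In continuous time, Herty and Zhou \cite{HZ} derived pointwise exponential estimates from a feedback of the same kind, an energy estimate and a repeated selection of good times; see \cite{HZ2,GHSZ} for further applications of their method.

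Here we prove the theorem of \cite{GHLS}, including its rate and its uniformity, from one observation. Since every agent has its own control, \emph{every} sequence of states is a trajectory. We may therefore prescribe a path and read off its control. A straight path to the target costs at most its duration times its largest running cost. This replaces the longest part of the proof in \cite{GHLS}, where a feedback is designed, the closed loop is solved and its cost is summed. Used at the initial time, this comparison already gives the turnpike property as defined in \cite{GHLS}, together with its uniformity. Used at an arbitrary time, it shows that each step consumes at least a fixed fraction of the remaining cost, which improves the rate $1/T$ to an exponential one. No value function, storage function or selection of a good time is needed.

The two devices in the proof have well-known antecedents. Comparison with a trajectory that reaches the steady state in finite time and rests there is classical in turnpike theory; see \cite{G} and the quasi-turnpike controls of \cite{EGPZ}. The passage from a bound on the remaining cost to geometric decay is standard in model predictive control \cite{TMT,GR}, and it is a discrete form of the Haraux--Komornik integral inequality \cite[Chapter 8]{K}. That step alone would shorten the end of the proof in \cite{GHLS}, but it takes the cheap control estimate as a hypothesis. Our contribution is to supply this estimate by the straight path, so that the whole proof takes less than a page and uses none of the cited results.

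Section~\ref{sec2} states the problem and the theorem, and Section~\ref{sec3} contains the proof. In Section~\ref{sec4} we read off the uniformity in the step size and compare our constants with those of \cite{GHLS}.

\section{The optimal control problem in discrete time}\label{sec2}

Let $h>0$, $M\in\mathbb{N}$ and $T=t_0+Mh$. For $z=(z_1,\dots,z_N)\in\mathbb{R}^{N\times d}$ we write
\[
\|z\|_N^2=\sum_{k=1}^N\|z_k\|^2,\qquad |z|^2=\frac1N\|z\|_N^2,
\]
where $\|\cdot\|$ is the Euclidean norm. Starting from a given $\psi^0\in\mathbb{R}^{N\times d}$, the explicit Euler scheme for \eqref{ode} is
\begin{equation}\label{euler}
\psi_k^{i+1}=\psi_k^i+h\Big(\frac1N\sum_{l=1}^N P(\psi_k^i,\psi_l^i)(\psi_l^i-\psi_k^i)+u_k^i\Big),\qquad i=0,\dots,M-1.
\end{equation}
Fix a target $\bar\psi\in\mathbb{R}^d$ and a weight $\gamma>0$, and put $\psi^{(\sigma)}=(\bar\psi,\dots,\bar\psi)$ and $u^{(\sigma)}=0$. The optimal control problem is
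\begin{equation}\label{Q}
\min_{u^0,\dots,u^{M-1}\in\mathbb{R}^{N\times d}}\ \sum_{i=0}^{M-1}h\big(|\psi^i-\psi^{(\sigma)}|^2+\gamma|u^i|^2\big)\quad\text{subject to \eqref{euler}}.
\end{equation}
The pair $(\psi^{(\sigma)},u^{(\sigma)})$ is a steady state of \eqref{euler} and the only zero of the running cost. Hence it is the solution of the static problem.

Our only assumption on $P:\mathbb{R}^d\times\mathbb{R}^d\to\mathbb{R}$ is
\begin{equation}\label{ass}
p:=\sup_{a,b\in\mathbb{R}^d}|P(a,b)|<\infty .
\end{equation}
In the arXiv version of \cite{GHLS} this condition is misprinted as $\|P\|_\infty\le0$; boundedness is what the proof there uses. We do not need the further conditions $P\in C^1$ and $P(0,0)=0$ imposed there. Our estimates apply to every optimal pair. If $P$ is continuous, such a pair exists, because the cost is then a continuous and coercive function of $u$.

\begin{definition}[{\cite[Definition 2.1]{GHLS}}]\label{def}
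Problem \eqref{Q} has the turnpike property with interior decay if one can find $\tilde C_1>0$, $\lambda\in(0,1)$ and an increasing function $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$, all independent of $T$, such that the optimal pairs satisfy $A_{\lfloor(1-\lambda)M\rfloor}\le\tilde C_1$ for every $M$. Here
\[
A_r:=\sum_{i=r}^{M-1}h\,\alpha\big(\|\psi^i-\psi^{(\sigma)}\|_N+\|u^i-u^{(\sigma)}\|_N\big).
\]
\end{definition}

As in the estimate proved in \cite{GHLS}, the bound depends on the initial state. In the following theorem the free parameter $\tau$ is the duration of the straight path.

\begin{theorem}\label{thm}
Assume \eqref{ass}. Choose any integer $n\ge1$ and set
\[
\tau=nh,\qquad K=\tau\Big(1+\gamma\Big(\frac1\tau+2p\Big)^2\Big),\qquad \alpha(s)=\frac{\gamma\,s^2}{(1+\gamma)N}.
\]
Then every optimal pair of \eqref{Q} satisfies
\begin{equation}\label{main}
A_r\le K\,e^{-rh/K}\,|\psi^0-\psi^{(\sigma)}|^2,\qquad r=0,\dots,M-1.
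\end{equation}
In particular, \eqref{Q} has the turnpike property with interior decay for every $\lambda\in(0,1)$ and every positive $\tilde C_1\ge K|\psi^0-\psi^{(\sigma)}|^2$.
\end{theorem}

\section{The turnpike property with exponential interior decay}\label{sec3}

\subsection{The straight path}

In terms of $x^i=\psi^i-\psi^{(\sigma)}$, the scheme \eqref{euler} reads
\begin{equation}\label{control}
u^i=\frac{x^{i+1}-x^i}{h}-F(x^i),\qquad F_k(x)=\frac1N\sum_{l=1}^N P(\bar\psi+x_k,\bar\psi+x_l)(x_l-x_k).
\end{equation}
Thus every sequence that starts at $x^0$ is admissible, with the control given by \eqref{control}. Since $\frac1N\sum_l\|x_l\|\le|x|$, we have $\|F_k(x)\|\le p(\|x_k\|+|x|)$, and the triangle inequality gives
\begin{equation}\label{F}
|F(x)|\le2p\,|x|.
\end{equation}
Fix an optimal pair and denote its remaining cost by
\[
R_r=\sum_{i=r}^{M-1}h\big(|x^i|^2+\gamma|u^i|^2\big),\qquad R_M=0.
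\]

\begin{lemma}\label{lem}
Under the assumptions of Theorem~\ref{thm}, $R_r\le K|x^r|^2$ for $r=0,\dots,M-1$.
\end{lemma}

\begin{proof}
Keep $x^0,\dots,x^r$ and continue with the states
\[
\max\{1-j/n,\,0\}\;x^r,\qquad j=1,\dots,M-r.
\]
The steps $i<r$ cost the same as before, so by optimality $R_r$ is at most the cost of the new steps $i\ge r$. In the at most $n$ steps with $r\le i<r+n$, the state has norm at most $|x^r|$ and the difference quotient in \eqref{control} is $-x^r/\tau$. By \eqref{F}, the control has norm at most $(1/\tau+2p)|x^r|$. In all later steps both state and control vanish. Hence
\[
R_r\le nh\big(1+\gamma(1/\tau+2p)^2\big)|x^r|^2=K|x^r|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
The Cauchy--Schwarz inequality $(a+b)^2\le(1+1/\gamma)(a^2+\gamma b^2)$ gives $A_r\le R_r$. By Lemma~\ref{lem},
\[
R_{r+1}\le R_r-h|x^r|^2\le\Big(1-\frac hK\Big)R_r\le e^{-h/K}R_r .
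\]
Therefore $A_r\le e^{-rh/K}R_0\le Ke^{-rh/K}|x^0|^2$.
\end{proof}

The proof is complete. The next two remarks describe how much of the argument, and of assumption \eqref{ass}, is actually needed.

\begin{remark}
Definition~\ref{def} asks only for a bound that is independent of $T$. For this the case $r=0$ of Lemma~\ref{lem} suffices, since $A_r\le R_0\le K|x^0|^2$. If the bound is allowed to depend on $h$, as it is in \cite[Definition 2.1]{GHLS}, one may even jump to the target in one step. This gives
\[
A_r\le R_0\le h\big(|x^0|^2+\gamma\,|x^0/h+F(x^0)|^2\big)
\]
for every optimal pair, with no assumption on $P$. Taking $n>1$ serves to make the bound uniform in $h$, and taking $r>0$ serves to obtain the decay.
\end{remark}

\begin{remark}\label{local}
Theorem~\ref{thm} also holds for locally bounded kernels, such as $\|a-b\|^2$ and $\|a-b\|$ in the experiments of \cite{GHLS}. In this case let $p$ be the supremum of $|P|$ on $B\times B$, where $B$ is the closed ball with centre $\bar\psi$ and radius $\|x^0\|_N$. If $|x^r|\le|x^0|$, and in particular if $r=0$, all agents stay in $B$ along the straight path, so the proof of Lemma~\ref{lem} applies. Otherwise $R_r\le R_0\le K|x^0|^2\le K|x^r|^2$. The constant $K$ now depends on $\|x^0\|_N$, so for unbounded kernels we do not claim uniformity in $N$.
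\end{remark}

\section{Uniformity of the estimate for $h\to0^+$}\label{sec4}

Assume \eqref{ass}, fix any $h_0>0$ and let $0<h\le h_0$. For $n=\lceil1/h\rceil$ we have $1\le\tau\le1+h_0$, and so
\[
h\le K\le K_*:=(1+h_0)\big(1+\gamma(1+2p)^2\big).
\]
Since $h\lfloor(1-\lambda)M\rfloor\ge(1-\lambda)(T-t_0)-h$, inequality \eqref{main} yields
\begin{equation}\label{uniform}
A_{\lfloor(1-\lambda)M\rfloor}\le K_*\exp\Big(1-\frac{(1-\lambda)(T-t_0)}{K_*}\Big)\,\frac1N\sum_{k=1}^N\|\psi_k^0-\bar\psi\|^2
\end{equation}
for every $\lambda\in(0,1)$. The constant $K_*$ does not depend on $h$, $N$, $d$, $T$, $\lambda$ or $\psi^0$.

Finally, we check that the shorter proof loses nothing in the constants. The estimate in \cite[Section 3.3]{GHLS} uses the function $\alpha_0(s)=\gamma s^2/(2N)$ in place of $\alpha$ and a feedback gain $0<\beta\le1/h$. For $r=\lfloor(1-\lambda)M\rfloor\ge1$ it bounds the corresponding sum by
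\begin{equation}\label{old}
\frac{\tilde C_0^2}{rh}\,\alpha_0(\|x^0\|_N),\qquad\text{where}\quad
\tilde C_0=\frac{2/\gamma+4(\beta^2+2\beta p+2p^2)}{\beta(2-h\beta)} .
\end{equation}
The dissipativity inequality for $\alpha_0$ used there presupposes $\gamma\le1$, since $\frac\gamma2(a+b)^2\le a^2+\gamma b^2$ fails for $a=\gamma b>0$ when $\gamma>1$. So let $\gamma\le1$, which implies $\alpha_0\le\alpha$. For $n=\lfloor1/(\beta h)\rfloor$ we have $1/(2\beta)\le\tau\le1/\beta$, and hence
\[
K=\tau+\gamma\Big(\frac1\tau+4p+4p^2\tau\Big)\le\frac{1+2\gamma(\beta^2+2\beta p+2p^2)}{\beta}\le\gamma\,\tilde C_0 .
\]
As $e^{-s}\le1/(2s)$ for $s>0$, inequality \eqref{main} gives
\[
A_r\le\frac{K^2}{2rh}\,|x^0|^2\le\frac{\gamma\,\tilde C_0^2}{rh}\,\alpha_0(\|x^0\|_N).
\]
This implies the bound \eqref{old} for every admissible $\beta$. Theorem~\ref{thm} and \eqref{uniform} themselves hold for all $\gamma>0$.

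\section{Conclusion}

For the Euler-discretized agent system with a quadratic cost and a bounded kernel, the turnpike property with interior decay follows from a comparison with the straight path to the target. The same comparison gives exponential decay of the remaining cost, uniformly in the number of agents and as $h\to0^+$. The interaction enters only through the growth bound \eqref{F}. As in \cite{GHLS}, each agent has its own unconstrained control. The proof relies on this, and it does not cover control constraints or systems in which only some agents are controlled.

\end{document}
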